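# On the Threshold for Delayed Loss Spikes in Batch-Normalized Logistic Regression and Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch normalization is suspected of causing loss spikes that appear after a long period of stable descent. Existing theory establishes this mechanism for whitened linear regression and leaves the logistic case open. We prove delayed spikes of the loss itself, both for overparameterized logistic regression and for networks of any depth with a batch-normalized output, when the learning rate $\varepsilon$ of the output scale is small. The spike comes after $\Theta(1/\varepsilon)$ iterations and raises the loss by a constant within $O(1)$ iterations. For the logistic loss, it occurs with high probability once a normalized learning rate exceeds an explicit threshold, about $3.6$ for a small initial scale. The threshold depends on neither the data nor the architecture, and it cannot be lowered. For well-conditioned problems we also determine the spike time to leading order. For logistic regression we show that the spikes have bounded total area, so the loss recovers quickly.

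**Keywords:** Loss Spikes, Batch Normalization, Logistic Regression, Bifurcation Delay

## 1 Introduction

The training loss of a large model sometimes jumps after thousands of uneventful iterations (Chowdhery et al. 2023; Molybog et al. 2023). An overly large learning rate explains instability at the start of training, but does not by itself explain the wait.

Gao et al. (manuscript) proposed that normalization creates the delay, and tested this on batch-normalized linear models. Their Theorem 2 treats whitened least squares, with a factor of four between the conditions for a spike and for no spike. Their Theorem 6 treats overparameterized logistic regression with a slowly trained scale. Its conclusion concerns one step of the angle to a reference direction, and it gives no lower bound on the delay or on the increase in loss. The revised version (Gao et al. 2026) assumes that all samples are support vectors and states that a full logistic spike theorem is not proved.

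We prove such a theorem, and our argument also covers nonlinear models. The contributions are as follows.

- **A spike of the loss, for any architecture.** We bound its time from both sides, and show that its height and rise time are bounded independently of $\varepsilon$ (Theorem 2).
- **An optimal universal threshold.** For the logistic loss, the threshold is the root of an explicit integral. It strictly exceeds the threshold for local instability, so training can cross the edge of stability and come back without any spike (Theorem 3).
- **A global result for logistic regression.** We allow almost every initial direction and every linearly independent dataset, and we prove recovery (Theorem 4 and Corollary 5).

The results are asymptotic in $\varepsilon$. On ill-conditioned problems they leave an interval of learning rates undecided, whose endpoints differ by less than 20%.

## 2 Related Work

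**Theoretical Studies on Normalization.** Arora et al. (2018) and Cai et al. (2019) used the growth of the weight norm to prove convergence at arbitrary weight learning rates. Cao et al. (2023) showed that batch-normalized logistic regression with small steps approaches the uniform margin classifier. Our Lemma 10 adapts their alignment identity. Lobacheva et al. (2021) and Li et al. (2026) study instability caused by weight decay, which is absent here. The idea that a growing scale raises the effective learning rate until training destabilizes is due to Gao et al.

**Edge of Stability.** Cohen et al. (2021) observed training at sharpness $2/\eta$, and Damian et al. (2022) analyzed the feedback that keeps it there. Wu et al. (2023) treat logistic regression with large steps and no normalization. In our regime, the sharpness can exceed $2/\eta$ for $\Theta(1/\varepsilon)$ steps while the loss decreases at each step.

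**Bifurcation Delay.** The rule that a slowly driven system leaves an equilibrium when accumulated expansion cancels accumulated contraction is the classical entry–exit relation (Neishtadt 1987). Baesens (1991) and Fruchard and Schäfke (2003) study delay for maps, and Itin (2026) applies the relation to optimizers. Our function $I_\kappa$ is an instance of it. With several fast variables, entry–exit theorems require additional structure (Hsu and Ruan 2019), and crossing eigenvalues can change the formula (Kaklamanos et al. 2022). In our problem the modes are nonlinearly coupled, their moduli cross, and their multipliers pass through zero. Proposition 9 handles all three difficulties.

## 3 Problem Setup

**Dataset.** We have $n\ge2$ samples $(\mathbf x_i,y_i)\in\mathbb R^d\times\{\pm1\}$. Put
$$\tilde{\mathbf X}=[y_1\mathbf x_1,\dots,y_n\mathbf x_n],\qquad \boldsymbol\Sigma=\tilde{\mathbf X}\tilde{\mathbf X}^T/n,\qquad \boldsymbol\mu=\tilde{\mathbf X}\mathbf 1/n.$$

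**Model and Risk.** Let $f(\mathbf x;\mathbf w)$ be a network and $\mathbf g(\mathbf w)=(y_if(\mathbf x_i;\mathbf w))_{i\le n}$. We assume that $\mathbf g$ is real analytic and nonzero on an open set $\Omega\subset\mathbb R^D$. This covers linear models, tanh and GELU networks, attention, and inner normalization layers. For ReLU networks, take $\Omega$ to be weights at which no preactivation on the training set vanishes.

The output is normalized as in Cao et al. (2023) and Gao et al.:
$$\mathbf u(\mathbf w)=\frac{\sqrt n\,\mathbf g(\mathbf w)}{\|\mathbf g(\mathbf w)\|},\qquad \mathcal R(\mathbf w,\alpha)=\frac1n\sum_{i=1}^n\ell(\alpha u_i(\mathbf w)).$$
We consider two losses, each with a range $\mathcal A$ of scales:

- $\ell_{log}(z)=\log(1+e^{-z})$, with $\mathcal A=(0,\infty)$;
- $\ell_{squ}(z)=(1-z)^2/2$, with $\mathcal A=(0,1)$.

Define
$$p(\alpha)=-\ell'(\alpha),\qquad h(\alpha)=\alpha p(\alpha)+\alpha^2\ell''(\alpha).$$
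Both are positive on $\mathcal A$. For the square loss, $h(\alpha)=\alpha$. For the logistic loss, $h$ increases up to a point $\alpha_*$ and then decreases to zero (Appendix A).

**Gradient Descent.** Fix $\eta>0$ and write $\varepsilon$ for the scale learning rate $\eta_\alpha$. With $\mathcal R_t=\mathcal R(\mathbf w_t,\alpha_t)$, the iteration is
$$\mathbf w_{t+1}=\mathbf w_t-\eta\nabla_{\mathbf w}\mathcal R_t,\qquad \alpha_{t+1}=\alpha_t-\varepsilon\,\partial_\alpha\mathcal R_t.\tag{1}$$
We denote this map by $F_\varepsilon$ and call $F_0$ the *frozen* iteration. Positive constants $c,C$ may change from line to line and never depend on $\varepsilon$.

## 4 Main Results

Let $\mathcal M=\{\mathbf w\in\Omega:\mathbf u(\mathbf w)=\mathbf 1\}$ be the set of uniform margin solutions. On $\mathcal M$ put $\mathbf H=(D\mathbf u)^TD\mathbf u/n$. A point of $\mathcal M$ is *regular* if $D\mathbf u$ has its maximal rank $n-1$ there. This holds whenever the tangent kernel $D\mathbf g\,(D\mathbf g)^T$ is invertible.

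**Lemma 1 (Decomposition of the Loss).** *With $\boldsymbol\xi=\mathbf u-\mathbf 1$, and uniformly for bounded $\alpha$,*
$$\mathcal R=\ell(\alpha)+\frac{h(\alpha)}{2n}\|\boldsymbol\xi\|^2+O(\|\boldsymbol\xi\|^3).$$
*In particular, $\nabla_{\mathbf w}\mathcal R=0$ and $\nabla^2_{\mathbf w}\mathcal R=h(\alpha)\mathbf H$ on $\mathcal M$.*

**Definition 1 (Stable Start).** Let $\alpha_0\in\mathcal A$, and suppose that the frozen iteration from $(\mathbf w_0,\alpha_0)$ converges to a regular point $\mathbf w_\infty\in\mathcal M$. Let $\kappa$ and $r\kappa$ be the largest and smallest nonzero eigenvalues of $\eta\mathbf H(\mathbf w_\infty)$. The start is *stable* if $\kappa h(\alpha_0)<2$.

Stable starts form an open set. For logistic regression, Theorem 4 verifies the definition from explicit conditions.

**Definition 2 (Loss Spike).** A *$(c,C)$-spike* occurs at time $t$ if $\mathcal R_{t'}\ge\mathcal R_t+c$ for some $t'\in(t,t+C]$.

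Let $\bar\alpha$ solve $\bar\alpha'=p(\bar\alpha)$ with $\bar\alpha(0)=\alpha_0$. For a stable start, define
$$I_k(\tau)=\int_0^\tau\log|1-kh(\bar\alpha(s))|\,ds,\qquad \nu(s)=\max_{k\in\{r\kappa,\kappa\}}|1-kh(\bar\alpha(s))|,\qquad \bar I(\tau)=\int_0^\tau\log\nu(s)\,ds,$$
$$\tau_-=\inf\{\tau>0:\bar I(\tau)\ge0\},\qquad \tau_+=\inf\{\tau>0:I_\kappa(\tau)>0\}.$$
Then $0<\tau_-\le\tau_+\le\infty$.

### 4.1 General Networks

**Theorem 2 (Condition of Spike).**

1. ***No spike before $\tau_-$.*** *Fix a stable start and $\tau<\tau_-$. There is $C$ such that, for all small $\varepsilon$,*
$$\mathcal R_{t+1}<\mathcal R_t\quad\text{and}\quad \mathcal R_t=\ell(\bar\alpha(\varepsilon t))+O(\varepsilon)\qquad\text{for } C\log(1/\varepsilon)\le t\le\tau/\varepsilon.$$
*If $\ell=\ell_{log}$ and $\tau_-=\infty$, then $\mathcal R_{t+1}<\mathcal R_t$ for all $t\ge C\log(1/\varepsilon)$.*

2. ***A spike by $\tau_+$.*** *Let $(\mathbf w_0,\alpha_0)$ have a density, and suppose that it is almost surely a stable start with $\tau_+<\infty$. For every $\delta>0$ there are $c,C>0$ such that, for all small $\varepsilon$, with probability at least $1-\delta$ a $(c,C)$-spike occurs at a time $t$ with*
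$$\max(c,\tau_--\delta)\le\varepsilon t\le\tau_++\delta.$$

The second part makes no assumption on the conditioning $r$.

We next express these conditions through $\kappa$. For the logistic loss, put $\kappa_s=2/h(\alpha_*)$. If $\kappa>\kappa_s$, the set $\{\alpha:\kappa h(\alpha)>2\}$ is an interval $(\beta_-(\kappa),\beta_+(\kappa))$, which we call the *unstable window*. A stable start with $\alpha_0\ge\alpha_*$ has no window ahead of it, so $\tau_-=\infty$.

**Theorem 3 (Threshold).** *Let $\ell=\ell_{log}$ and $0\le\alpha_0<\alpha_*$. The equation*
$$\int_{\alpha_0}^{\beta_+(\kappa)}(1+e^\alpha)\log|1-\kappa h(\alpha)|\,d\alpha=0\tag{2}$$
*has a unique root $\kappa_c(\alpha_0)$ in $(\kappa_s,2/h(\alpha_0))$, where $2/h(0)=\infty$. This root is at most $\kappa_c(0)$ and tends to it as $\alpha_0\to0$. For every stable start with initial scale $\alpha_0$, the following hold.*

1. *If $\kappa\le\kappa_s$, then $\tau_-=\infty$.*
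2. *We have $\tau_+<\infty$ if and only if $\kappa>\kappa_c(\alpha_0)$. In that case $\bar\alpha(\tau_+)<\beta_+(\kappa_c(0))$.*
3. *If $\kappa\ne\kappa_c(\alpha_0)$, then Theorem 2 holds with $\tau_-$ replaced by $\tau_+$ in each of these cases:*
   - *(a) $r=1$;*
   - *(b) $(1+r)\kappa h(\alpha_0)\ge2$;*
   - *(c) $\kappa h(\alpha_0)\ne1$ and $r\ge r_0$, where $r_0<1$ depends only on $(\kappa,\alpha_0)$.*

In cases (a)–(c), the threshold is exact, and above it the spike arrives at time $\tau_+/\varepsilon$ to leading order. For $\kappa_s<\kappa<\kappa_c$, the iterates in these cases cross the whole unstable window while the loss decreases at every step.

**Remark 1 (Square Loss).** Here $h(\bar\alpha)$ increases to $1$. Hence $\tau_-=\infty$ if $\kappa\le2$, and $\tau_+<\infty$ if $\kappa>2$. Theorem 2 therefore gives the exact threshold $2$ for every network and every spectrum.

### 4.2 Logistic Regression

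Now let $f(\mathbf x;\mathbf w)=\langle\mathbf x,\mathbf w\rangle$ and $\ell=\ell_{log}$, with $\mathbf w\in\operatorname{span}(\tilde{\mathbf X})$.

**Assumption 1 (Overparameterization).** The matrix $\tilde{\mathbf X}$ has rank $n$.

Let $\mathbf w^*$ be the solution of $\tilde{\mathbf X}^T\mathbf w^*=\mathbf 1$ in this span, and put
$$\kappa_0=\frac{\eta\,\|\mathbf w^*\|^2\,\lambda_{\max}(\boldsymbol\Sigma-\boldsymbol\mu\boldsymbol\mu^T)}{\|\mathbf w_0\|^2}.$$

**Theorem 4 (Alignment and Shape of the Spike).** *Suppose that Assumption 1 holds, $\alpha_0>0$, and $\mathbf w_0$ is not a nonpositive multiple of $\mathbf w^*$. Then, for every $\eta>0$:*

1. *The frozen iteration converges to a regular point of $\mathcal M$, and $\kappa\le\kappa_0$. If $\alpha_0\le1$, then $\kappa\ge\kappa_0(1-C\kappa_0\alpha_0)$, where $C$ depends only on the data.*
2. *For every $\tau>0$ there is $C$, locally uniform in the start, such that for all small $\varepsilon$,*
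$$\sum_{t\le\tau/\varepsilon}\big|\mathcal R_t-\ell(\bar\alpha(\varepsilon t))\big|\le C.$$

Thus the loss is more than $\delta$ away from its decreasing baseline for at most $C/\delta$ of these iterations. The wait for a spike has order $1/\varepsilon$, while its rise and its recovery to any fixed accuracy take $O(1)$ steps.

**Corollary 5.** *Under the hypotheses of Theorem 4, the following hold.*

1. *For every $\gamma>0$ there is $a>0$ such that all starts with $\kappa_c(0)+\gamma\le\kappa_0\le1/\gamma$ and $\alpha_0\le a$ are stable and have $\tau_+<\infty$. So Theorem 2 gives a spike under every density on these starts.*
2. *If $\kappa_0<\kappa_s$, then for small $\varepsilon$ the loss decreases at every step $t\ge C\log(1/\varepsilon)$.*
3. *If $\boldsymbol\Sigma$ is the identity on $\operatorname{span}(\tilde{\mathbf X})$, then $\kappa_0=\eta/\|\mathbf w_0\|^2$, and the conclusion of item 2 holds whenever $\alpha_0<\alpha_*$ and $\kappa_0<\kappa_c(\alpha_0)$.*

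Item 3 shows that $\kappa_c(0)$ is the smallest constant for which item 1 holds. Also, $1/r$ is at most the condition number of $\tilde{\mathbf X}^T\tilde{\mathbf X}$. So case (c) of Theorem 3 covers isotropic Gaussian data with high probability when $d/n$ is large.

**Remark 2.** With the constants in its appendix, Theorem 6 of Gao et al. (manuscript) admits no learning rate. In their notation, $C_1\ge64/\alpha_0$, $C_5\le1/\alpha_0$, $\gamma^2\ge\lambda_{\min}$ and $\lambda_{\max}\ge1$. The required lower bound on $\eta/\|\mathbf w_0\|^2$ is therefore at least $1024$ times the upper bound. The hypotheses of Corollary 5(1) can be met on every dataset satisfying Assumption 1.

## 5 Proof Overview

### 5.1 Local Dynamics Induced by BN

**Lemma 6 (Normal Coordinates).** *Let $\bar{\mathbf w}\in\mathcal M$ be regular and let $\mathcal A_0\subset\mathcal A$ be a compact interval. There are analytic coordinates $(v,q)\in\mathbb R^{n-1}\times\mathbb R^{D-n+1}$ centered at $\bar{\mathbf w}$, with $\mathcal M=\{v=0\}$ locally, in which (1) reads*
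$$v^+=(\mathbf I-h(\alpha)A(q))v+O(|v|^2),\qquad q^+=q+O(|v|),\qquad \alpha^+=\alpha+\varepsilon\big(p(\alpha)+O(|v|)\big).\tag{3}$$
*For real $q$, the matrix $A(q)$ is symmetric and its eigenvalues are the nonzero eigenvalues of $\eta\mathbf H$. The map extends holomorphically, with the same estimates, to a complex neighborhood $\mathcal D$ of $\{0\}\times\{0\}\times\mathcal A_0$ that does not depend on $\varepsilon$. At real points of $\mathcal D$,*
$$c|v|^2\le\mathcal R-\ell(\alpha)\le C|v|^2.\tag{4}$$

Call a stable start *quiet up to $\tau$* if there are $K,c,C$ such that, for small $\varepsilon$ and $K\le t\le\tau/\varepsilon$, the iterate lies in the chart at $\mathbf w_\infty$ and $|v_t|\le Ce^{-ct}$.

**Lemma 7 (Quiet Phase).** *A stable start is quiet up to every $\tau<\tau_-$. Uniformly on this time range,*
$$|v_t|\le\exp\big((\bar I(\varepsilon t)+o(1))/\varepsilon\big).\tag{5}$$

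### 5.2 From Linear Instability to a Loss Spike

Linearization does not prove the spike. The top mode can contract much faster than the others, so nonlinear terms can exceed it by an exponential factor. We must rule out cancellation.

We follow a complex ball of initial errors. By the Schwarz lemma, some complex orbit returns to constant size by time about $\tau_+/\varepsilon$. The first such time is monotone in the time at which the ball is released. For most release times it therefore changes only by $O(1)$ when the release is moved by $O(1)$ steps. This shows that the ball of half the radius also contains a large orbit. The next lemma, a qualitative Remez inequality, then shows that most real orbits are large.

**Lemma 8.** *For $m\ge1$ and $c_0,\delta>0$ there is $c_1>0$ with the following property. If $G$ is holomorphic on the unit ball of $\mathbb C^m$, $|G|\le1$, and $|G(v')|\ge c_0$ for some $|v'|\le1/2$, then $|G|\ge c_1$ on the real unit ball outside a set of measure $\delta$.*

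**Proposition 9 (Local Spike).** *Let $(\bar{\mathbf w},\alpha_0)$ be a stable start with $\bar{\mathbf w}\in\mathcal M$ and $\tau_+<\infty$. For each $\gamma>0$ there are a neighborhood $\mathcal U$ of this start and $\tau'>0$ such that the following holds. For each $\delta>0$ there are $c,C$ such that, for small $\varepsilon$, every start in $\mathcal U$ outside a set of Lebesgue measure $\delta$ has a $(c,C)$-spike at a time $t$ with $\tau'\le\varepsilon t\le\tau_++\gamma$.*

### 5.3 Logistic Regression

For the linear model, put
$$N=\|\mathbf w\|,\qquad s=\frac{\langle\mathbf w,\mathbf w^*\rangle}{\|\mathbf w^*\|},\qquad \bar u=\frac1n\sum_iu_i,\qquad V=1-\bar u^2.$$

**Lemma 10.** *Under Assumption 1, for $0<\alpha\le\beta$ one step of (1) satisfies*
$$s^+-s\ge c\,\eta\alpha V/N,\qquad 0\le N^+-N\le C\eta^2\alpha^2V/N^3,$$
*where $c,C$ depend only on the data and on $\beta$.*

Since $|s|\le N$, these inequalities bound both the norm and $\sum_tV_t$. This gives recovery.

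## 6 Numerical Values

Evaluating $h$ gives $\alpha_*\approx2.03$ and $\kappa_s\approx3.04$. Quadrature in (2) gives $\kappa_c(0)\approx3.6$ and $\beta_+(\kappa_c(0))\approx2.96$, where the baseline loss is about $0.05$. So above the threshold, a spike arrives before the baseline falls below about $0.05$, whatever the margin or the architecture. These values are rounded, and no proof uses them.

## 7 Conclusion

A slowly trained normalization scale produces delayed loss spikes in logistic regression and in deep networks, above an optimal universal threshold. Two questions remain open: whether $\tau_+$ is the exact time for every spectrum, which would settle the interval $\kappa_s<\kappa<\kappa_c$, and whether nonlinear networks recover. The analysis assumes exact arithmetic, and noise can shorten the delay.

## Appendix A: Proofs of the Basic Lemmas

**Proof of Lemma 1.** Since $\|\mathbf u\|^2=n$, we have $\sum_i\xi_i=-\|\boldsymbol\xi\|^2/2$. Substitute this into the Taylor expansion of $n^{-1}\sum_i\ell(\alpha+\alpha\xi_i)$. ∎

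**Proof of Lemma 6.** Near $\bar{\mathbf w}$, the map $\mathbf u$ is a submersion into a sphere. So $\mathcal M$ is an analytic manifold whose normal space is the range of $\mathbf H$. Take an analytic parametrization $\varphi(q)$ and an analytic orthonormal normal frame $E(q)$, and write $\mathbf w=\varphi(q)+E(q)v$.

On $\mathcal M$, the differential of $v$ is $E^T$. By Lemma 1, the step in $\mathbf w$ is $-\eta h(\alpha)\mathbf HEv+O(|v|^2)$. Also $\partial_\alpha\mathcal R=-p(\alpha)$ on $\mathcal M$. This gives (3) with $A=\eta E^T\mathbf HE$.

Analyticity and compactness give the complex extension, and the orders of vanishing at $v=0$ persist by the identity theorem. Finally, $\|\boldsymbol\xi\|\asymp|v|$ gives (4). ∎

Near the limit of a stable start, the frozen map satisfies $|v^+|\le\theta|v|$ with $\theta<1$, and $|q^+-q|\le C|v|$. Hence stable starts form an open set, on which $\mathbf w_\infty$ and $\kappa$ are continuous.

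**The logistic function $h$.** Put $T=\tanh(\alpha/2)$. Differentiation gives
$$h'=p(1-p)\big(1+e^{-\alpha}+\alpha-\alpha^2T\big),\qquad h''=-\alpha p(1-p)\Big(\frac\alpha2+3T\big(1-\tfrac{\alpha T}{2}\big)\Big).$$
Since $T$ increases and $(1+e^{-\alpha}+\alpha)/\alpha^2$ decreases from $\infty$ to $0$, the derivative $h'$ changes sign exactly once, at $\alpha_*$.

On $(0,\alpha_*]$ we have $\alpha T\le2$. This is clear if $\alpha\le2$, and otherwise $h'\ge0$ gives $\alpha T\le1+2/\alpha$. So $h$ is concave on $(0,\alpha_*]$.

For either loss, $I_\kappa$ is therefore increasing on the single interval where $\kappa h(\bar\alpha)>2$, and decreasing elsewhere. A finite $\tau_+$ is a simple zero inside that interval. In particular, it depends continuously on the start.

**Proof of Lemma 8.** Suppose not. Then there are admissible $G_k$ with $|G_k|<1/k$ on real sets of measure greater than $\delta$. By Montel's theorem, a subsequence converges locally uniformly to a holomorphic $G$ with $\max_{|v|\le1/2}|G|\ge c_0$. The real zeros of $G$ form a null set. So the indicators of $\{|G_k|<1/k\}$ tend to zero almost everywhere, which contradicts dominated convergence. ∎

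## Appendix B: Detailed Proof for General Networks

We repeatedly use a consequence of (3) and the discrete Gronwall inequality. If $\sum_t|v_t|\le C$ over $O(1/\varepsilon)$ steps, then $\alpha_t$ stays within $O(\varepsilon)$ of the corresponding solution of $\bar\alpha'=p(\bar\alpha)$.

### Proof of Lemma 7

We have $\nu(0)<1$ and $\bar I<0$ on $(0,\tau]$. So for all small $\sigma>0$,
$$\int_0^s\log(\nu+\sigma)\le-cs\qquad(0\le s\le\tau).$$
By (3), there is $\sigma'>0$ such that $|v^+|\le(\nu(s)+\sigma)|v|$ whenever $|v|$, $|q|$ and $|\alpha-\bar\alpha(s)|$ are all at most $\sigma'$.

By taking $K$ large and then $\varepsilon$ small, we can make $|v_K|$, $|q_K|$ and $|\alpha_K-\alpha_0|$ as small as we wish. As long as the three bounds hold with $s=\varepsilon(t-K)$, a Riemann sum for the Lipschitz function $\log(\nu+\sigma)$ gives
$$|v_t|\le C|v_K|\exp\Big(\frac1\varepsilon\int_0^{\varepsilon(t-K)}\log(\nu+\sigma)\Big)\le C|v_K|e^{-c(t-K)},\tag{6}$$
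where $c,C$ do not depend on $K$. Hence $|q_t-q_K|\le C|v_K|$ and $\alpha_t=\bar\alpha(\varepsilon t)+O(\varepsilon)$. The three bounds therefore persist by induction.

Since $\sigma$ is arbitrary, (5) follows. Letting $K\to\infty$ after $\varepsilon\to0$ also shows that $q_t=o(1)$ when $\varepsilon t$ is bounded away from zero. ∎

### Proof of Theorem 2(1)

We use only that the start is quiet up to every $\tau<\tau_-$. Quietness and (4) give
$$\alpha_t=\bar\alpha(\varepsilon t)+O(\varepsilon),\qquad 0\le\mathcal R_t-\ell(\alpha_t)\le Ce^{-ct}.$$
For $t\ge C\log(1/\varepsilon)$, the last bound is at most $\varepsilon^2$, whereas $\ell(\alpha_t)-\ell(\alpha_{t+1})\ge c\varepsilon$. This proves the first claim.

Now let $\ell=\ell_{log}$, and suppose that the start is quiet up to every $\tau$. Choose $\tau$ with $\bar\alpha(\tau)>\max(1,\alpha_*)$ and $\kappa h(\bar\alpha(\tau))<1/2$. At time $\lfloor\tau/\varepsilon\rfloor$ we have $e^\alpha|v|\le e^{-c/\varepsilon}$ and $q=o(1)$.

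Suppose that $\alpha\ge1$ and that $\alpha|v|$ is small. The first three derivatives of $\ell$ at $\alpha u_i$ are then $O(e^{-\alpha})$, and $h(\alpha)\asymp\alpha^2e^{-\alpha}$. So the computation in Lemma 6 gives, uniformly in $\alpha$,
$$v^+=(\mathbf I-hA)v+O(\alpha h|v|^2),\qquad |q^+-q|\le Ch|v|,\qquad \tfrac12\varepsilon p\le\alpha^+-\alpha\le2\varepsilon p\le2\varepsilon h.$$
From time $\lfloor\tau/\varepsilon\rfloor$ on, these estimates imply $|v^+|\le(1-ch)|v|$. Thus $e^\alpha|v|$ does not increase. Moreover $|q^+-q|\le C(|v|-|v^+|)$, so the total motion of $q$ is exponentially small. By induction, the estimates hold forever.

Finally,
$$0\le\mathcal R_t-\ell(\alpha_t)\le C|v_t|^2\le Ce^{-c/\varepsilon}e^{-2\alpha_t},\qquad \ell(\alpha_t)-\ell(\alpha_{t+1})\ge c\varepsilon e^{-2\alpha_t},$$
where the first inequality follows from Jensen's inequality and $\sum_iu_i\le n$. Hence $\mathcal R_{t+1}<\mathcal R_t$. ∎

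### Proof of Proposition 9

Choose $\tau\in(\tau_+,\tau_++\gamma/2)$ with $I_\kappa(\tau)>0$ and $\kappa h(\bar\alpha(\tau))>2$, and put $t_*=\lfloor\tau/\varepsilon\rfloor$. Apply Lemma 6 with an interval containing $[\alpha_0,\bar\alpha(\tau)]$ in its interior. Let $\Lambda$ satisfy $|v^+|\le\Lambda|v|$ on $\mathcal D$.

Write $z=(q,\alpha)$ and $\bar z=(0,\alpha_0)$. The small constants $\varrho$, $\tau_0<\gamma/2$ and $b\ll\tau_0$ below are fixed before $\delta$ and $\varepsilon$. Put $j_*=\lfloor\tau_0/\varepsilon\rfloor$.

**Step 1: Nested complex fibers.** By stability, there are $a>0$ and $\theta<1$ such that $|v^+|\le\theta|v|$ for complex $|v|\le a$ and $|z-\bar z|\le5a$.

Let $z_j(v,z)$ be the $z$-coordinate after $j$ steps. For $|v|<\varrho$, $|z-\bar z|\le4a$ and $j\le j_*$, induction with (3) gives
$$|z_j(v,z)-z|\le C(\varrho+\tau_0)\le a/2.$$
By Cauchy's estimate, $z\mapsto z_j(v,z)-z$ is $\frac12$-Lipschitz on $|z-\bar z|\le3a$.

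So for $|\zeta-\bar z|\le a$, the contraction principle gives a unique solution $z=\psi_j(v,\zeta)$ of $z_j(v,z)=\zeta$ in that ball. This solution is holomorphic, is real for real arguments, and satisfies $|\psi_j-\bar z|\le3a/2$ and $\|D_\zeta\psi_j\|\le2$.

For a fixed label $\zeta$, call $\{(v,\psi_j(v,\zeta)):|v|<\varrho\}$ *fiber $j$*. By uniqueness,
$$F_\varepsilon^L\text{ maps fiber }j\text{ into the part of fiber }j-L\text{ where }|v|\le\theta^L\varrho.\tag{7}$$

**Step 2: Labels.** On the real orbits of Step 1, the increments of $\alpha$ lie in $[c\varepsilon,C_0\varepsilon]$. Let
$$Z_\varepsilon=\{(q,\alpha)\text{ real}:\ |q|\le b,\ \ \alpha_0+b\le\alpha\le\alpha_0+b+C_0\varepsilon\}.$$
Take the real neighborhood $\mathcal U$ so small that its orbits start with $|\alpha-\alpha_0|<b/2$ and keep $|q|\le b$ for $j_*$ steps. Each of them visits $z\in Z_\varepsilon$ at a time $j\in[\tau'/\varepsilon,j_*]$, where $\tau'=b/(2C_0)$. So each start in $\mathcal U$ lies on such a fiber $j$, for some label in $Z_\varepsilon$.

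**Step 3: Linear growth for most labels.** Fix $\zeta\in Z_\varepsilon$. Let $(q,\hat\alpha_s)$, for $-j_*\le s\le t_*$, be the orbit in $\{v=0\}$ that passes through $\zeta$ at $s=0$. Put $k=\lambda_{\max}(A(q))$.

Let $\alpha_q$ solve $kh=1$ on the increasing branch of $h$. This root is simple, and $kh=1$ has no other root on the range of the orbit. So on that range, $\log|1-kh(\alpha)|$ equals $\log|\alpha-\alpha_q|$ plus a uniformly Lipschitz function.

Call $\zeta$ *good* if $|\hat\alpha_s-\alpha_q|\ge\varepsilon^2$ for all $s$. For fixed $q$, only $O(1)$ indices $s$ can violate this as $\hat\alpha_0$ ranges over its interval. Also $\partial\hat\alpha_s/\partial\hat\alpha_0\asymp1$. Hence all but a fraction $O(\varepsilon)$ of the labels are good.

For a good label and $0\le j\le j_*$, Riemann sums on the two sides of $\alpha_q$ give
$$\varepsilon\sum_{s=-j}^{t_*-1}\log|1-kh(\hat\alpha_s)|=\int_{\hat\alpha_{-j}}^{\hat\alpha_{t_*}}\frac{\log|1-kh(\alpha)|}{p(\alpha)}\,d\alpha+O(\varepsilon\log(1/\varepsilon))>0.\tag{8}$$
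Indeed, the integral is continuous in $k$ and in its endpoints, so it is at least $I_\kappa(\tau)/2$ when $\tau_0$ and $b$ are small. Fix a good label from now on.

**Step 4: Complex exit times.** Let $v_{j,t}(v)$ be the normal coordinate after $j+t$ steps from the point $v$ of fiber $j$. Define
$$S_{j,t}(v)=\sum_{s=0}^t|v_{j,s}(v)|,\qquad T_j=\min\Big\{t:\sup_{|v|<\varrho}S_{j,t}(v)>\varrho\Big\},$$
where the supremum is over complex $v$.

Up to time $\min(T_j,t_*)$, we have $|v_{j,t}|=O(\varrho)$, the coordinate $q$ moves by $O(\varrho)$, and $\alpha$ stays within $O(\varepsilon)$ of $\hat\alpha_t$. So these orbits remain in $\mathcal D$ and depend holomorphically on $v$. Along them, $S$ grows by a factor of at most $1+\Lambda$ per step.

If $T_j>t_*$, then $v_{j,t_*}$ maps the ball of radius $\varrho$ into its closure and fixes $0$. By the Schwarz lemma, its derivative at $0$ has norm at most $1$. But this derivative is
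$$\prod_{s=-j}^{t_*-1}\big(\mathbf I-h(\hat\alpha_s)A(q)\big),$$
because $v^+$ vanishes on $\{v=0\}$ for every $z$. This contradicts (8). Using (7) for monotonicity, we conclude that
$$1\le T_0\le T_1\le\dots\le T_{j_*}\le t_*,\qquad S_{j,T_j}\le(1+\Lambda)\varrho.\tag{9}$$

**Step 5: Most exit times change slowly.** Fix $L_0$ with $\theta^{L_0}\le1/2$. Given $B$ and $L$, call $j\in[L,j_*-L_0]$ *good* if
$$T_{j+L_0}-T_j\le BL_0\qquad\text{and}\qquad T_j-T_{j-L}\le BL.$$
By (9), $\sum_j(T_{j+l}-T_j)\le lt_*$ for every $l$. So at most $L+L_0+2t_*/B$ indices are not good.

Given $\delta'>0$, fix $B$ so that this is less than a fraction $\delta'$ of all indices, for each fixed $L$ and all small $\varepsilon$. The choice of $B$ does not depend on $L$.

**Step 6: Most real orbits become large.** Let $j$ be good. Some orbit from fiber $j+L_0$ has $S>\varrho$ at time $T_{j+L_0}$. By (7), it meets fiber $j$ at a point $v'$ with $|v'|\le\varrho/2$. The growth bound on $S$ gives
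$$S_{j,T_j}(v')\ge\varrho(1+\Lambda)^{-BL_0}.$$
Choose complex unit vectors $e_s$ with $e_s^*v_{j,s}(v')=|v_{j,s}(v')|$, and put
$$G(v)=\sum_{s\le T_j}e_s^*v_{j,s}(v).$$
Then $G$ is holomorphic, $|G|\le S_{j,T_j}\le(1+\Lambda)\varrho$, and $G(v')=S_{j,T_j}(v')$. Lemma 8, after rescaling, gives $c_1>0$ such that
$$S_{j,T_j}(v)\ge c_1\tag{10}$$
for all but a fraction $\delta'$ of the real $v$. The constant $c_1$ does not depend on $L$, $j$, $\zeta$ or $\varepsilon$.

**Step 7: The growth is abrupt.** Let $t_1=T_{j-L}$. The holomorphic map $v\mapsto(v_{j-L,s}(v))_{s\le t_1}$ vanishes at $0$, and is bounded by $(1+\Lambda)\varrho$ in the sum norm. The Schwarz lemma and (7) give
$$S_{j,t_1}(v)\le(1+\Lambda)\varrho\,\theta^L.$$
For large $L$ this is below $c_1/2$. If (10) holds, there is then $t_2\in(t_1,T_j]$ with $t_2-t_1\le BL$ and $|v_{j,t_2}(v)|\ge c_1/(2BL)$. By (4),
$$\mathcal R_{j+t_2}-\mathcal R_{j+t_1}\ge c\Big(\frac{c_1}{2BL}\Big)^2-C\theta^{2L}-CBL\varepsilon.$$
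Fix $L$ so large that the second term is at most a quarter of the first, and then take $\varepsilon$ small. This gives a spike of fixed height and fixed rise time at $j+t_1\in[\tau'/\varepsilon,(\tau_++\gamma)/\varepsilon]$.

**Step 8: The exceptional set.** We have excluded a fraction at most $2\delta'+O(\varepsilon)$ of the real triples $(j,\zeta,v)$. All triples together have measure $O(1)$, since $j_*=O(1/\varepsilon)$ and $Z_\varepsilon$ has measure $O(\varepsilon)$. The maps $(v,\zeta)\mapsto(v,\psi_j(v,\zeta))$ have uniformly bounded Jacobian determinants.

By Step 2 and Fubini's theorem, the starts in $\mathcal U$ without such a spike have measure at most $C(\delta'+\varepsilon)$. Here $C$ does not depend on $\delta'$, so we may choose $\delta'$ small. ∎

### Proof of Theorem 2(2)

The Jacobian determinant of $F_0$ is $\det(\mathbf I-\eta\nabla_{\mathbf w}^2\mathcal R)$. For each $\mathbf w$, it is analytic in $\alpha\in\mathbb R$ and equals $1$ at $\alpha=0$. Hence $F_0$ is a local diffeomorphism outside a closed null set, and preimages of null sets are null. It follows that at almost every stable start, every iterate $F_0^K$ is a local diffeomorphism.

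Choose a compact set of such starts, all with $\tau_+<\infty$, that has probability at least $1-\delta/3$. For each start $Z$ in it, apply Proposition 9 at $(\mathbf w_\infty,\alpha_0)$ with $\gamma=\delta/2$. Choose $K$ with $F_0^K(Z)\in\mathcal U$.

Since $F_\varepsilon^K\to F_0^K$ in $C^1$ near $Z$, there is a neighborhood of $Z$ that $F_\varepsilon^K$ maps injectively into $\mathcal U$, with Jacobian determinant bounded away from zero, for all small $\varepsilon$. Shrink it so that $\tau_+$ varies by at most $\delta/4$ on it.

Take a finite subcover. Proposition 9 makes the exceptional sets arbitrarily small in Lebesgue measure. By absolute continuity, we can make their total probability at most $\delta/3$. Outside them, a $(c,C)$-spike occurs with $c\le\varepsilon t\le\tau_++\delta$.

By part 1, each fixed start has no such spike with $c\le\varepsilon t\le\tau_--\delta$ once $\varepsilon$ is small. By dominated convergence, the probability of such an early spike is eventually below $\delta/3$. ∎

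### Proof of Theorem 3

Let $\mathcal I(\kappa,\beta)$ be the integral in (2) with upper limit $\beta$, so that $I_\kappa(\tau)=\mathcal I(\kappa,\bar\alpha(\tau))$. On the increasing branch of $h$, define $\omega$ by
$$\omega(h(\alpha))=\frac1{p(\alpha)h'(\alpha)}.$$
By Appendix A, $\omega$ is increasing. For $\beta$ in the closed window,
$$\mathcal I(\kappa,\beta)=-\int_{\kappa h(\alpha_0)}^2\big|\log|1-x|\big|\,\frac{\omega(x/\kappa)}{\kappa}\,dx+\int_{\beta_-(\kappa)}^{\beta}\frac{\log(\kappa h-1)}{p}\,d\alpha.\tag{11}$$
Both terms increase with $\kappa$, the first strictly, and the window expands with $\kappa$. So $\mathcal I(\kappa,\beta_+(\kappa))$ is continuous and strictly increasing.

As $\kappa\downarrow\kappa_s$, the second term vanishes while the first stays negative. As $\kappa\uparrow2/h(\alpha_0)$, the first vanishes while the second stays positive. This gives the unique root. Expression (11) is continuous and increasing in $\alpha_0$, which gives the comparison with $\kappa_c(0)$ and the limit as $\alpha_0\to0$.

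**Item 1.** Here $\nu<1$ except at one point at most, so $\bar I<0$ on $(0,\infty)$.

**Item 2.** The function $\mathcal I(\kappa,\cdot)$ increases only on the window. So it takes a positive value exactly when $\kappa>\kappa_c(\alpha_0)$. In that case (11) gives $\mathcal I(\kappa,\beta_+(\kappa_c(\alpha_0)))>0$. Hence
$$\bar\alpha(\tau_+)<\beta_+(\kappa_c(\alpha_0))\le\beta_+(\kappa_c(0)).$$

**Item 3.** By item 1, we may assume $\kappa>\kappa_s$. The proof of Theorem 2 used $\tau_-$ only through quietness, so it suffices to prove quietness up to every $\tau<\tau_+$.

For $x\ge2/(1+r)$ we have $|1-x|\ge|1-rx|$. So in cases (a) and (b), $\bar I=I_\kappa$ until the window closes, and both decrease afterwards. Since $\kappa\ne\kappa_c$, this gives $\tau_-=\tau_+$.

In case (c), let $\tau_m$ be the time at which the window opens. Fix $\tau_d>\tau_m$ inside the window with $I_\kappa(\tau_d)<0$. If $r$ is close enough to $1$, then for all $k\in[r\kappa,\kappa]$,
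$$\bar I<0\quad\text{and}\quad 2\bar I\le I_k\quad\text{on }(0,\tau_d],\qquad\qquad I_k(\tau_d)\le I_\kappa(\tau_d).\tag{12}$$
Near time $0$, the first two claims follow from $0<|1-\kappa h(\alpha_0)|<1$. Away from $0$, they follow from the uniform convergence of $\bar I$ and $I_k$ to $I_\kappa<0$ as $r\to1$. The last claim follows from (11) once $r\kappa h(\bar\alpha(\tau_d))>2$.

Put $t_m=\lfloor\tau_m/\varepsilon\rfloor$, $t_d=\lfloor\tau_d/\varepsilon\rfloor$ and $A_*=A(q_{t_m})=A(0)+o(1)$. The function $\bar I$ decreases before $\tau_m$ and increases on $[\tau_m,\tau_d]$. Summing (5) between $t$ and $t_m$ therefore gives
$$|q_t-q_{t_m}|\le\exp\big((\bar I(\varepsilon t)+o(1))/\varepsilon\big).$$
Hence, for $K\le t<t_d$,
$$v_{t+1}=(\mathbf I-h(\alpha_t)A_*)v_t+f_t,\qquad |f_t|\le\exp\big((2\bar I(\varepsilon t)+o(1))/\varepsilon\big).$$

Consider an eigenvalue of $A_*$ that tends to $k$. The product of its multipliers from time $t+1$ to time $t_d$ has modulus at most
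$$\exp\big((I_k(\tau_d)-I_k(\varepsilon t)+o(1))/\varepsilon\big),$$
uniformly in $t$. To see this, truncate the logarithm from below, pass to the Riemann integral, and remove the truncation. Variation of constants and (12) now give
$$|v_{t_d}|\le\exp\big((I_\kappa(\tau_d)+o(1))/\varepsilon\big).$$

Restart the induction (6) at $t_d$. Up to an arbitrarily small error, the exponent at a later time $\tau$ is $I_\kappa(\tau_d)+\bar I(\tau)-\bar I(\tau_d)$. This equals $I_\kappa(\tau)$ inside the window and decreases after it. Since $\kappa\ne\kappa_c$, it is negative for all $\tau\in[\tau_d,\tau_+)$. This proves quietness. ∎

## Appendix C: Detailed Proof for Logistic Regression

### Proof of Lemma 10

Let $\mathbf p$ have entries $p_i=p(\alpha u_i)$, and put $\|\mathbf w\|_{\boldsymbol\Sigma}^2=\mathbf w^T\boldsymbol\Sigma\mathbf w\asymp N^2$. Then
$$-\nabla_{\mathbf w}\mathcal R=\frac{\alpha}{n\|\mathbf w\|_{\boldsymbol\Sigma}}\tilde{\mathbf X}\Big(\mathbf I-\frac{\mathbf u\mathbf u^T}{n}\Big)\mathbf p.$$
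Symmetrizing as in Cao et al. (2023) gives
$$-\langle\mathbf w^*,\nabla_{\mathbf w}\mathcal R\rangle=\frac{\alpha}{2n^2\|\mathbf w\|_{\boldsymbol\Sigma}}\sum_{i,j}p_ip_j(u_i-u_j)\Big(\frac{u_i}{p_i}-\frac{u_j}{p_j}\Big).$$
The function $u\mapsto u(1+e^{\alpha u})$ has derivative at least $1-e^{-2}$. Also $p_i\ge p(\beta\sqrt n)$ and $\sum_{i,j}(u_i-u_j)^2=2n^2V$. This proves the first inequality.

Next,
$$\|\mathbf p-p(\alpha\bar u)\mathbf 1\|\le\frac\beta4\sqrt{nV},\qquad \Big\|\Big(\mathbf I-\frac{\mathbf u\mathbf u^T}{n}\Big)\mathbf 1\Big\|=\sqrt{nV}.$$
So $\|\nabla_{\mathbf w}\mathcal R\|\le C\alpha\sqrt V/N$. The gradient is orthogonal to $\mathbf w$, so $(N^+)^2=N^2+\eta^2\|\nabla_{\mathbf w}\mathcal R\|^2$. This proves the second inequality. ∎

### Proof of Theorem 4

Consider any initial stretch of time on which $0<\alpha_t\le\beta$. By Lemma 10, both $s_t$ and $N_t$ are nondecreasing, and
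$$N_{t+1}-N_t\le\frac{C_1\eta\alpha_t}{N_t^2}(s_{t+1}-s_t).\tag{13}$$
If $N_{t_0}^2\ge2C_1\eta\beta$, summing (13) gives $N_t-N_{t_0}\le(N_t+N_{t_0})/2$. Thus $N_t\le3N_{t_0}$ for $t\ge t_0$. A single step increases $N$ by at most $C\eta^2\beta^2/N_0^3$. So $N_t$ is bounded independently of the length of the stretch.

Summing the first inequality of Lemma 10 now gives $\sum_t\alpha_tV_t\le C$. Moreover,
$$s_t/N_t\ge\min(0,s_0/N_0)>-1.$$
Since $\bar u=-1$ only in the direction $-\mathbf w^*$, compactness gives $1+\bar u_t\ge c$. Therefore
$$\sum_t\alpha_t(1-\bar u_t)\le C.\tag{14}$$

**Item 1.** In the frozen iteration, (14) gives $\bar u_t\to1$, so $\mathbf w_t\to N_\infty\mathbf w^*/\|\mathbf w^*\|$. At this point,
$$D\mathbf u=\frac{\|\mathbf w^*\|}{N_\infty}\Big(\mathbf I-\frac{\mathbf 1\mathbf 1^T}{n}\Big)\tilde{\mathbf X}^T,\qquad \mathbf H=\frac{\|\mathbf w^*\|^2}{N_\infty^2}(\boldsymbol\Sigma-\boldsymbol\mu\boldsymbol\mu^T).\tag{15}$$
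So the limit is regular, and $\kappa=\kappa_0N_0^2/N_\infty^2\le\kappa_0$.

For $\alpha_0\le1$, take $\beta=1$ and put $x=C_1\eta\alpha_0/N_0^2$, which is a data-dependent multiple of $\kappa_0\alpha_0$. Summing (13) gives $N_\infty-N_0\le x(N_\infty+N_0)$. Hence $N_0^2/N_\infty^2\ge1-4x$.

**Item 2.** We have $n^{-1}\sum_i\xi_i=\bar u-1$ and $\|\boldsymbol\xi\|^2/n=2(1-\bar u)$. For bounded $\alpha$, Taylor's theorem gives
$$\mathcal R=\ell(\alpha)+O(1-\bar u),\qquad -\partial_\alpha\mathcal R=p(\alpha)+O(1-\bar u).$$
As long as $\alpha_t\in[\alpha_0/2,\bar\alpha(\tau)+1]$, inequality (14) bounds $\sum_t(1-\bar u_t)$. Gronwall's inequality then gives $\alpha_t=\bar\alpha(\varepsilon t)+O(\varepsilon)$. So for small $\varepsilon$, the scale stays in this interval for all $t\le\tau/\varepsilon$. Summing
$$|\mathcal R_t-\ell(\bar\alpha(\varepsilon t))|\le C(1-\bar u_t)+C\varepsilon$$
completes the proof. All constants are locally uniform in the start. ∎

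### Proof of Corollary 5

For item 1, Theorem 4 gives $\kappa>\kappa_c(0)\ge\kappa_c(\alpha_0)$ and $\kappa h(\alpha_0)<2$ when $a$ is small. Theorem 3(2) then gives $\tau_+<\infty$.

For item 2, $\kappa\le\kappa_0<\kappa_s$. So the start is stable and $\tau_-=\infty$.

For item 3, we have $\boldsymbol\mu=\mathbf w^*$ and $\|\mathbf w^*\|=1$. So $\boldsymbol\Sigma-\boldsymbol\mu\boldsymbol\mu^T$ is an orthogonal projection, and (15) gives $r=1$. Since $\kappa\le\kappa_0<\kappa_c(\alpha_0)<2/h(\alpha_0)$, the start is stable and $\tau_+=\infty$. Apply case (a) of Theorem 3(3). ∎

## References

Arora S, Li Z, Lyu K (2018) Theoretical analysis of auto rate-tuning by batch normalization. arXiv:1812.03981

Baesens C (1991) Slow sweep through a period-doubling cascade: delayed bifurcations and renormalisation. Physica D 53:319–375

Cai Y, Li Q, Shen Z (2019) A quantitative analysis of the effect of batch normalization on gradient descent. In: International Conference on Machine Learning. arXiv:1810.00122

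Cao Y, Zou D, Li Y, Gu Q (2023) The implicit bias of batch normalization in linear models and two-layer linear convolutional neural networks. In: Conference on Learning Theory. arXiv:2306.11680

Chowdhery A, Narang S, Devlin J, et al (2023) PaLM: Scaling language modeling with pathways. Journal of Machine Learning Research 24(240):1–113

Cohen JM, Kaur S, Li Y, et al (2021) Gradient descent on neural networks typically occurs at the edge of stability. arXiv:2103.00065

Damian A, Nichani E, Lee JD (2022) Self-stabilization: The implicit bias of gradient descent at the edge of stability. arXiv:2209.15594

Fruchard A, Schäfke R (2003) Bifurcation delay and difference equations. Nonlinearity 16:2199–2220

Gao P, Fang W, Zheng Y, Zou D (manuscript) On the loss spike in training linear models with normalization layers

Gao P, Fang W, Zheng Y, Zou D (2026) A mechanism study of delayed loss spikes in batch-normalized linear models. arXiv:2604.16809

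Hsu TH, Ruan S (2019) Relaxation oscillations and the entry-exit function in multi-dimensional slow-fast systems. arXiv:1910.06318

Itin A (2026) Physics-inspired optimizers beyond the edge of stability: Period-two orbits and delayed instability. arXiv:2610.27321

Kaklamanos P, Kuehn C, Popović N, Sensi M (2022) Entry-exit functions in fast-slow systems with intersecting eigenvalues. arXiv:2208.11559

Li X, Zhou Z, Xu ZQJ (2026) Weight-norm criticality: A mechanism for loss spikes induced by the normalization and weight decay. arXiv:2607.21005

Lobacheva E, Kodryan M, Chirkova N, et al (2021) On the periodic behavior of neural network training with batch normalization and weight decay. Advances in Neural Information Processing Systems 34

Molybog I, Albert P, Chen M, et al (2023) A theory on Adam instability in large-scale machine learning. arXiv:2304.09871

Neishtadt AI (1987) Persistence of stability loss for dynamical bifurcations I. Differential Equations 23:1385–1391

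Wu J, Braverman V, Lee JD (2023) Implicit bias of gradient descent for logistic regression at the edge of stability. Advances in Neural Information Processing Systems 36
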